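# Independent Subspace Analysis on Polish Groups Is Unique, Given No Gaussian Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Subspace Analysis (ISA) splits a random vector into mutually independent blocks that cannot be split any further. Gutch and Theis showed that in $\mathbb R^d$ these blocks are unique if the covariance exists and no block is Gaussian. We prove uniqueness for random variables in an arbitrary Polish group, which need not be commutative or locally compact and need not have any nontrivial character. The only assumption is the absence of a Gaussian component, in a sense that is the usual one on Banach spaces and that on other groups also accounts for uniform noise. The proof replaces characteristic functions by a martingale inequality. For finite groups, and for finite-dimensional spaces over the reals, non-archimedean local fields and countable fields, we also drop this assumption: an ISA always exists, and its blocks are unique up to isomorphism. Finally, we draw consequences for subspace extraction.

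Cardoso [1] extended Independent Component Analysis (ICA) to sources of more than one dimension. Following a proposal of Theis [20], Gutch and Theis [11, 12] required these sources to be irreducible. They proved that a random vector with finite covariance and without Gaussian independent components then determines its sources up to order and invertible linear maps.

The question makes sense whenever the observations lie in a group. Sources are then independent coordinates in a direct product, and mixing is an isomorphism. This covers words over a finite alphabet, phases, rotations and random functions. Separability is known for one-dimensional sources over finite fields [10, 21], and ICA has been studied on Hilbert spaces [13]. We know of no earlier uniqueness theorem for irreducible sources on general groups. The usual route through the Darmois–Skitovich theorem is not available, since that theorem fails already on many compact abelian groups [5]. On spaces such as $L^p[0,1]$ with $0<p<1$ there are not even characteristic functions to work with.

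Our main contribution is Theorem 1: on every Polish group, a random variable without a Gaussian component has at most one ISA. For $\mathbb R^d$ this contains the main theorem of [11]. Theorem 2 allows Gaussian components on finite groups and on the finite-dimensional spaces named in the abstract, and gives uniqueness up to isomorphism.

Section 1 uses toy examples to show what "Gaussian component" has to mean. Section 2 contains the theorems and their proofs, and Section 3 turns to the extraction of single components.

## 1 Motivation

One might expect ISA on a group to be unique as soon as no independent component is normal, uniform or constant. This is false, for two different reasons.

First, let $S_1,S_2$ be independent on $\mathbb Z/4$, each with probabilities $(\frac13,\frac16,\frac13,\frac16)$. Adding $2$ does not change this law, so $S_1+2S_2$ is independent of $S_2$. We obtain two different irreducible decompositions, although no component is uniform or constant. The cause is uniform noise on the subgroup $\{0,2\}$, which is not a direct factor.

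Second, let $R=\mathbb Z[1/5]$, and let $S_1,S_2$ be independent on the compact dual group of $R$, each with characteristic function
$$f(x)=e^{-x^2}\Big(\tfrac34+\tfrac14(-1)^x\Big),\qquad x\in R .$$
Here the parity of $x$ is its class in $R/2R$. The matrix $\frac15\begin{pmatrix}3&4\\-4&3\end{pmatrix}\in GL_2(R)$ is orthogonal and congruent to the identity modulo $2$. It therefore preserves $\varphi(x,y)=f(x)f(y)$, and again there are two irreducible decompositions. Since $0<\varphi<1$ away from the origin, there is no uniform noise and no constant component. Every nonzero direct summand of $R^2$ contains a vector $v$ with an odd coordinate, and $\varphi(2v)\ne\varphi(v)^4$ for such $v$. So no component is normal either. The normal part only becomes visible after multiplication by $2$.

In the opposite direction, normality need not be harmful. A nondegenerate wrapped normal law on a torus is given by a positive definite quadratic form on $\mathbb Z^d$. Its irreducible decomposition is unique by the Eichler–Kneser theorem on lattices [16].

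Definition 2 below rules out the first two examples and admits the third.

## 2 Uniqueness of ISA

We first recall the known results and set up the model. We then prove uniqueness, and afterwards examine the Gaussian components.

### 2.1 The ICA Model

In ICA one observes $X=AS$, where $A$ is invertible and $S$ has independent coordinates. Over $\mathbb R$, the sources are determined up to order and scale if at most one is normal [2, 8]. Over finite fields, uniform and degenerate sources are the exceptions [10, 21].

Two further lines of work are close to ours. Courtade [3] describes, without moment assumptions, the laws on $\mathbb R^d$ that split along a given family of orthogonal pairs of subspaces. Independent linear forms on locally compact abelian groups have been studied by Fourier methods by Feldman, Mazur and others, see [5, 6, 17].

### 2.2 The ISA Model

Throughout, $G$ is a Polish group with identity $e$ and centre $Z$, and $X$ is a $G$-valued random variable with law $\mu$. A tilde denotes an independent copy. All homomorphisms are continuous. We write $T\mu$ for the image of $\mu$ under a map $T$, $z\mu$ for its translate by $z\in Z$, and $*$ for convolution.

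If the images of two endomorphisms $S,T$ commute elementwise, then $S+T:x\mapsto S(x)T(x)$ is an endomorphism. Composition distributes over such sums. We write $1$ for the identity map, $0$ for the trivial map, and $-T$ for $x\mapsto T(x)^{-1}$ when $T$ has values in $Z$.

A *projection* is an idempotent endomorphism $P$ whose image commutes elementwise with its kernel. Then $P'(x)=P(x)^{-1}x$ is also a projection, and $G=PG\times P'G$. Projections commute with inner automorphisms and map $Z$ into $Z$. We say that $P$ *splits* $X$ if $PX$ and $P'X$ are independent, or equivalently if $\mu=P\mu*P'\mu$. In that case $PX$, as a random variable in $PG$, is an *independent component* of $X$.

**Definition 1.** *$X$ is irreducible if $G\neq\{e\}$ and only $0$ and $1$ split $X$. An ISA of $X$ is a finite or countable family of projections $P_i$ such that $P_iP_j=0$ for $i\ne j$, $x=\lim_nP_1(x)\cdots P_n(x)$ for all $x\in G$, and the $P_iX$ are mutually independent and irreducible.*

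Each member of an ISA splits $X$. For $G=\mathbb R^d$ this is the model of [11]. Passing to projections removes the freedom of choosing coordinates within each source.

Uniform noise is recorded by the group of central periods
$$H=\{z\in Z: z\mu=\mu\}.$$
This group is closed. It is compact, because $H\subseteq K_0K_0^{-1}$ for any compact $K_0$ with $\mu(K_0)>\frac12$. If $P$ splits $X$ and $z\in H$, then $Pz$ preserves $P\mu$ and hence $\mu$. Thus *every projection that splits $X$ maps $H$ into $H$.*

We define Gaussian laws through the central limit theorem. A law on an abelian Polish group is *Gaussian* if it is a weak limit of laws of sums $\xi_{n1}+\dots+\xi_{nk_n}$ of independent variables such that
$$\sum_j\Pr(\xi_{nj}-\tilde\xi_{nj}\notin B)\to0\quad\text{for every neighbourhood $B$ of }0. \tag{1}$$
This class is closed under translations, convolutions and homomorphic images. By a diagonal argument it is also closed under weak limits. We will use two special cases.

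- On $\mathbb R$, the Gaussian laws are the normal laws and the constants. This is the classical criterion for normal convergence [9, §26], applied after centring at medians.
- If the open subgroups form a base at $0$, Gaussian laws are constant. Indeed, by (1), the difference of two independent copies lies almost surely in every open subgroup.

**Definition 2.** *$X$ has a Gaussian component if there are independent random variables $Y\in G$ and $N\in Z$ with $X\overset d=YN$, and nontrivial homomorphisms $h_1,h_2,\ldots:G\to Z$ with $h_n(H)\subseteq H$, such that, modulo $H$,*

1. *$N$ is Gaussian,*
2. *every $h_n(Y)$ is almost surely constant,*
3. *$h_n(X)h_n(\tilde X)^{-1}\to e$ in probability.*

So there is a Gaussian factor $N$ that the $h_n$ observe free of the remainder $Y$. On a vector space one can take $h_n=h/n$, so the third condition costs nothing. On a torus it is the condition that admits wrapped normal laws.

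If a nontrivial homomorphism $h:G\to Z$ makes $h(X)$ constant modulo $H$, then $X$ has a Gaussian component: take $N=e$ and $h_n=h$. This happens in the first example of Section 1. In the second example, $h_n$ is multiplication by $2\cdot5^{-n}$. Proposition 1 below makes the definition explicit in the main cases.

If $G$ is a vector space over a field $K$, one may require all maps in Definitions 1 and 2 to be $K$-linear. Theorem 1 holds in this version as well, with the same proof.

### 2.3 Uniqueness of ISA

**Theorem 1.** *Let $X$ be a random variable in a Polish group $G$, and suppose that $X$ has no Gaussian component. Then $X$ has at most one ISA, up to the order of its members. It has exactly one if the number of nontrivial factors in direct decompositions of $G$ is bounded, as it is for finite groups and connected Lie groups.*

For existence we keep splitting until this is no longer possible. Uniqueness rests on the following lemma.

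**Lemma 1.** *If $X$ has no Gaussian component, then any two projections that split $X$ commute.*

To deduce the theorem, let $P$ and $Q$ be commuting projections that split $X$. The variables $PQX$ and $PQ'X$ are independent, being functions of $QX$ and $Q'X$. They are also functions of $PX$, since they equal $QPX$ and $Q'PX$. The same holds with $P'$ in place of $P$. Hence
$$PQX,\quad PQ'X,\quad P'QX,\quad P'Q'X\quad\text{are mutually independent.} \tag{2}$$
In particular $Q$ splits $PX$, so $QP\in\{0,P\}$ if $PX$ is irreducible.

Now let $(P_i)$ and $(Q_j)$ be two ISAs, and fix $i$. Since $x=\lim_n Q_1(x)\cdots Q_n(x)$, some $Q_jP_i$ is nontrivial. Irreducibility of both components gives $P_i=Q_jP_i=P_iQ_j=Q_j$. By symmetry the two families coincide.

It remains to prove Lemma 1. From here on, $P$ and $Q$ are any two projections that split $X$, and we make no assumption on Gaussian components. We will show that their commutator produces one.

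The first step is algebraic. In Hilbert space, $U$ and $V$ below are the squared cosine and sine of the angle between two subspaces [14]. That the mixed products are central is familiar from the Krull–Remak–Schmidt theory [7].

**Lemma 2.** *The maps*
$$U=PQP+P'Q'P',\qquad V=PQ'P+P'QP',\qquad C=PQP'+P'Q'P$$
*are endomorphisms with the following properties.*

*(i) $C$ has values in $Z$, and $C(x)=PQ(x)\,QP(x)^{-1}$. Exchanging $P$ and $Q$ fixes $U$ and $V$ and replaces $C$ by $-C$.*

*(ii) For $R\in\{P,P',Q,Q'\}$ we have $UR=RU$, $VR=RV$ and $CR=R'C$. The maps $U,V,C$ commute with each other, $U+V=1$ and $UV=-C^2$.*

*(iii) $\mu=U\mu*V\mu*C\mu*(-C)\mu$.*

*Proof.* Consider the eight products $R_1R_2R_3$ with $R_1,R_3\in\{P,P'\}$ and $R_2\in\{Q,Q'\}$. Their images commute pairwise, as one sees at the first letter where two products differ. Their sum is $1$. Using $\mu=P\mu*P'\mu=Q\mu*Q'\mu$ three times shows that $\mu$ is the convolution of its eight images, in any order.

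For $g\in PG$ we have
$$g\,PQP'(x)\,g^{-1}=PQP'(gxg^{-1})=PQP'(x).$$
Since $PQP'(x)\in PG$ also commutes with $P'G$, it is central. The same holds for the other products with $R_1\ne R_3$. From $PP'=P'P=0$ we get $PQ'P'=-PQP'$ and $P'QP=-P'Q'P$. Thus the eight products pair up to $U,V,C,-C$, and $U+V=1$. In each pair one product ends in $P$ and the other in $P'$. Independence of $PX$ and $P'X$ now gives (iii).

The identities $PQ=PQP+PQP'$ and $QP=PQP+P'QP$ give the formula for $C$, and hence its change of sign. Expanding in the same way, we find
$$PQ+P'Q'=U+C,\qquad QP+Q'P'=U+(-C).$$
So $U$ is symmetric in $P$ and $Q$, and so is $V(x)=U(x)^{-1}x$. This proves (i).

For $R\in\{P,P'\}$ the relations in (ii) are immediate from the definitions. For $R\in\{Q,Q'\}$ they follow by (i). Consequently $U$ and $V$ commute with all sums of products of the four projections. Finally,
$$UVP+C^2P=PQPQ'P+PQP'Q'P=PQQ'P=0,$$
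and likewise $UVP'+C^2P'=0$. $\square$

The second step replaces Fourier analysis. It says that a fixed law has room for only a bounded expected number of large independent central jumps, once its periods are factored out. This is a form of the necessity part of Kolmogorov's three-series theorem. Related results on infinite convolutions are in [4], and part (i) is the shift compactness of [19, Ch. III].

Below, $B$ denotes an open neighbourhood of the identity in $Z/H$. For $z\in Z$ we write $z\in B$ if the class of $z$ lies in $B$.

**Lemma 3.** *There are a weakly compact set $\mathcal K$ of laws on $G$ and constants $M_B<\infty$, depending only on $\mu$ and $B$, with the following property. Suppose that $Y\in G$ and $\xi_1,\dots,\xi_k\in Z$ are independent and that $Y\xi_1\cdots\xi_k$ has law $\mu$. Then*

*(i) some central translate of the law of $Y$ lies in $\mathcal K$;*

*(ii) $\sum_{j=1}^k\Pr(\xi_j\tilde\xi_j^{-1}\notin B)\le M_B$.*

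*Proof.* Choose compact sets $K_i$, $i\ge1$, with $\mu(K_i^c)\le 4^{-i}/2$. Put
$$\mathcal K=\{\kappa:\kappa(K_i^c)\le2^{-i}\text{ for all }i\}.$$
This set is compact by Prokhorov's theorem. Choose continuous functions $f_i:G\to[-1,1]$ whose integrals separate laws. Then $\Psi(\kappa)=(2^{-i}\int f_i\,d\kappa)_{i\ge1}$ is a continuous, affine and injective map into the unit ball of $\ell^2$. Call $\kappa$ a *factor* if $\kappa*\sigma=\mu$ for some law $\sigma$ on $Z$.

We claim that there is $c=c(\mu,B)>0$ such that
$$\kappa\text{ a factor},\quad \kappa,z\kappa\in\mathcal K,\quad z\in Z,\ z\notin B\quad\Longrightarrow\quad\|\Psi(\kappa)-\Psi(z\kappa)\|\ge c. \tag{3}$$
Otherwise there are such $\kappa_n,z_n,\sigma_n$ for which the distance tends to $0$. Both $K_2$ and $z_n^{-1}K_2$ have $\kappa_n$-measure at least $\frac34$, so $z_n\in K_2K_2^{-1}$. The $\sigma_n$ are tight, because the $\kappa_n$ are tight and $\kappa_n*\sigma_n=\mu$. Along a subsequence we obtain limits with $z\kappa=\kappa$, $\kappa*\sigma=\mu$ and $z\notin B$. But then $z\mu=\mu$, so $z\in H$, a contradiction.

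Let $\lambda_j$ be the law of $Y\xi_{j+1}\cdots\xi_k$, and put $\kappa_j=\xi_1\cdots\xi_j\lambda_j$. This is the conditional law of $Y\xi_1\cdots\xi_k$ given $\xi_1,\dots,\xi_j$. So $(\kappa_j)$ is a measure-valued martingale with $\kappa_0=\mu$, and each of its values is a factor. Let $\tau$ be the first $j$ with $\kappa_j\notin\mathcal K$, with $\tau=\infty$ if there is none. Doob's maximal inequality gives
$$\Pr(\tau\le k)\le\sum_i2^i\mu(K_i^c)\le\tfrac12 .$$
In particular $\kappa_k\in\mathcal K$ with positive probability, which proves (i).

Put $\zeta_j=\tilde\xi_j\xi_j^{-1}$. Given $\xi_1,\dots,\xi_{j-1}$, the measures $\kappa_j$ and $\zeta_j\kappa_j$ are independent and identically distributed, with mean $\kappa_{j-1}$. If $\zeta_j\notin B$, then by (3) either one of them lies outside $\mathcal K$, or their images under $\Psi$ are at least $c$ apart. The event $\{\tau\ge j\}$ is independent of $\zeta_j$ and has probability at least $\frac12$. Hence
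$$\tfrac12\Pr(\zeta_j\notin B)\le\Pr(\tau\ge j,\ \zeta_j\notin B)\le2\Pr(\tau=j)+2c^{-2}\,\mathbb E\|\Psi(\kappa_j)-\Psi(\kappa_{j-1})\|^2 .$$
The increments of the martingale $\Psi(\kappa_j)$ are orthogonal, so the expectations sum to at most $1$. This proves (ii) with $M_B=2+4c^{-2}$. $\square$

We now iterate Lemma 2(iii). Let $W_n$ be the set of the $4^n$ words of length $n$ in the letters $U,V,C,-C$. Each word defines an endomorphism $\pm U^aV^bC^c$, which preserves $Z$ and $H$. Call a word *mixed* if it is neither $U^n$ nor $V^n$. Since $UV=-C^2$, every mixed word can be written as $\pm CT_0=\pm T_0C$, where $T_0$ is a possibly empty product of $U,V,C$. In particular it has values in $C(G)\subseteq Z$. Applying each word to Lemma 2(iii), we obtain by induction
$$\mu=U^n\mu*V^n\mu*\nu_n,\qquad \nu_n=\mathop{\ast}_{T\in W_n\text{ mixed}}T\mu. \tag{4}$$

Let $D=X\tilde X^{-1}$. For a homomorphism $T:G\to Z$ put $p_B(T)=\Pr(T(D)\notin B)$. Since $D^{-1}$ has the same law as $D$, we have $p_B(-T)=p_B(T)$.

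Every mixed word agrees up to sign with at least $n$ mixed words. If all its letters are $\pm C$, change their signs; otherwise rearrange the letters. So Lemma 3 and (4) give
$$\sum_{T\in W_n\text{ mixed}}p_B(T)\le M_B,\qquad \max_{T\in W_n\text{ mixed}}p_B(T)\le \frac{M_B}{n}. \tag{5}$$

The last step shows that $C$ removes the remaining jumps. It adapts the classical fact that independent Lévy processes do not jump simultaneously. A single jump lies close to an axis of each of the two decompositions, and $C$ vanishes where such axes meet.

**Lemma 4.** *$C(X)$ is Gaussian modulo $H$. Moreover, $X\overset d=YN$ with independent $Y\in G$ and $N\in Z$, where $N$ is Gaussian modulo $H$, $N$ lies in a coset of the closure of $C(G)$, and $C(Y)$ is constant modulo $H$.*

*Proof.* The four projections induce continuous endomorphisms of the abelian group $Z/H$. There we have $C=\pm(RS-SR)$ for all $R\in\{P,P'\}$ and $S\in\{Q,Q'\}$. Given $B$, we can therefore choose $B_1$ such that, for all such $R,S$ and all $z\in Z$,
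$$Rz\in B_1\ \text{ and }\ Sz\in B_1\quad\Longrightarrow\quad Cz\in B .$$
Choose also $B_2$ such that all four projections map $B_2$ into $B_1$.

Let $T$ be a mixed word and put $z=T(D)$. If $Cz\notin B$, then $Pz$ and $P'z$ both lie outside $B_1$, or $Qz$ and $Q'z$ both do. By Lemma 2(ii), the pair $PT,P'T$ equals the pair $TP,TP'$ in some order. Since $PD$ and $P'D$ are independent, so are $Pz$ and $P'z$. The same holds for $Qz$ and $Q'z$. Each of these four variables lies outside $B_1$ with probability at most $p_{B_2}(T)$. Therefore
$$p_B(CT)\le2\,p_{B_2}(T)^2 .$$
The words $CU^n$ and $CV^n$ are mixed and have length $n+1$. Together with (5), this yields
$$\sum_{T\in W_n}p_B(CT)\le\frac{2M_B}{n+1}+\frac{2M_{B_2}^2}{n}\longrightarrow0 . \tag{6}$$
By (4), $C\mu$ is the convolution of the laws $CT\mu$, $T\in W_n$, for every $n$. So (6) is exactly condition (1), and $C(X)$ is Gaussian modulo $H$.

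Each factor of $\nu_n$ is an image of $C\mu$ under an endomorphism of $Z$ that preserves $H$. Hence $\nu_n$ is Gaussian modulo $H$ as well. By Lemma 3(i) there are $z_n\in Z$ with
$$\lambda_n:=z_n(U^n\mu*V^n\mu)\in\mathcal K .$$
Put $\gamma_n=z_n^{-1}\nu_n$. Since $\lambda_n*\gamma_n=\mu$, the $\gamma_n$ are tight. Along a subsequence, $\lambda_n\to\lambda$ and $\gamma_n\to\gamma$, with $\lambda*\gamma=\mu$. Let $Y$ and $N$ be independent with laws $\lambda$ and $\gamma$.

As a limit of Gaussian laws, $\gamma$ is Gaussian modulo $H$. Each $\gamma_n$ lives on a coset of the closure of $C(G)$, hence so does $\gamma$. Finally, if $Y_n$ has law $\lambda_n$, then
$$C(Y_n)\,C(\tilde Y_n)^{-1}\overset d=CU^n(D)\,CV^n(\tilde D).$$
By (6), the right-hand side tends to $e$ in probability modulo $H$. Thus $C(Y)C(\tilde Y)^{-1}\in H$ almost surely, so $C(Y)$ is constant modulo $H$. $\square$

*Proof of Lemma 1.* Suppose that $P$ and $Q$ do not commute, so that $C\neq0$. Iterating $1=U+V+C+(-C)$ gives $C=\sum_{T\in W_n}CT$. So for each $n$ there is $T_n\in W_n$ with $h_n:=CT_n\ne0$. This map has values in $Z$ and preserves $H$.

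Take $Y$ and $N$ from Lemma 4. Then $h_n(Y)=T_n(C(Y))$ is constant modulo $H$, and $p_B(h_n)\to0$ for every $B$ by (6). So $X$ has a Gaussian component. $\square$

Theorem 1 is now proved.

### 2.4 Dealing with Gaussians

We first determine what Definition 2 excludes in the main cases.

**Proposition 1.**

*(a) If $G$ is a separable real Banach space, then $X$ has a Gaussian component if and only if it has a one-dimensional independent component that is normal or constant.*

*(b) If the open subgroups of $Z$ form a base at $e$, then $X$ has a Gaussian component if and only if $h(X)$ is constant modulo $H$ for some nontrivial homomorphism $h:G\to Z$.*

*(c) If $G$ is a compact connected Lie group and $X$ has a density, then $X$ has a Gaussian component if and only if $H$ contains a circle.*

*Proof.* (a) Here $H=\{0\}$ and homomorphisms are linear. If $PX$ is a component as described, take $N=PX$, $Y=P'X$ and $h_n=P/n$.

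Conversely, compose $h_1$ with a continuous functional to get a functional $t\neq0$ with $t(Y)$ constant. All continuous functionals of $N$ are normal or constant, so $N$ is a Gaussian vector in the usual sense. If $t(N)$ is constant, take any $v$ with $t(v)=1$. Otherwise take
$$v=\mathbb E\big[(t(N)-\mathbb Et(N))\,N\big]\big/\operatorname{Var}t(N),$$
which exists because Gaussian vectors are integrable. In both cases $t(v)=1$, and $N-t(N)v$ is independent of $t(N)$. Hence $x\mapsto t(x)v$ splits $X$ and gives the required component.

(b) One direction was noted after Definition 2. For the other, $N$ is constant modulo $H$, so $h_1(X)\overset d=h_1(Y)h_1(N)$ is too.

(c) If $H$ contains a circle, then $Z$ has positive dimension, so $G$ has a nontrivial character. This gives a nontrivial homomorphism $G\to H$, and hence a Gaussian component.

Otherwise $H$ is finite. Suppose that maps $h_n$ as in Definition 2 exist. Each $h_n(G)$ is connected and nontrivial, so it is not contained in $H$. Finitely many characters separate the points of $Z/H$. Choose $\chi_n$ among them such that $t_n=\chi_n\circ h_n$ is nontrivial. Then
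$$|\mathbb E\,t_n(X)|^2=\mathbb E\,\chi_n(h_n(D))\to1 .$$
By the Riemann–Lebesgue lemma, only finitely many characters $t$ of $G$ satisfy $|\mathbb E\,t(X)|>\frac12$. Each nontrivial one has $|\mathbb E\,t(X)|<1$, because its level sets are null. This is a contradiction. $\square$

By (a), Theorem 1 contains the main theorem of [11], where constants are excluded by whitening. Part (b) covers all countable discrete groups and all $p$-adic spaces. On $\mathbb F_p^d$ it excludes exactly the uniform and the constant components: a line in $H$ gives a uniform component, and if $H=\{0\}$, a constant $h(X)$ puts $X$ in an affine hyperplane. On a torus, (c) excludes only uniform components, since a circle is a direct factor.

In all three cases the hypothesis is sharp in the following sense: *whenever $X$ has a Gaussian component, the conclusion of Lemma 1 fails for the pair $(X,\tilde X)$.* In case (a), the two copies of the component span a plane. The orthogonal projections onto an axis and onto the diagonal of this plane both split the pair, and they do not commute. In cases (b) and (c), use $(x,y)\mapsto(x,e)$ and $(x,y)\mapsto(x\,h(y),e)$, where $h\ne0$ and $h(X)$ is constant modulo $H$.

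With Gaussian components present, we can still ask whether the laws of the sources are unique. Call two random variables *isomorphic*, written $X_1\cong X_2$, if $X_2\overset d=g\,\alpha(X_1)$ for an isomorphism $\alpha$ of their groups and a constant $g$.

**Theorem 2.** *Let $G$ be a finite group. Alternatively, let $G=K^d$, where $K$ is $\mathbb R$, a non-archimedean local field, or a finite or countable discrete field, and require all maps to be $K$-linear. Then every random variable in $G$ has an ISA. Any two ISAs have the same number of components, and after reordering these are isomorphic.*

The real case is known under finite covariance [11, 12] and is included for completeness. For the uniform law on a finite group, the statement is the Krull–Remak–Schmidt theorem, and we borrow Fitting's method [7].

Call $X$ *full* if $G$ is a finite group without the linear structure, or if $G=K^d$ and $X$ does not lie in an affine hyperplane. Independent components of full variables are full. We write $\times$ for forming an independent pair.

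**Lemma 5.** *Let $G$ be as in Theorem 2, let $X$ be full, and let $P,Q$ split $X$. Then there are random variables $X_{ij}$, possibly on trivial groups, with*
$$PX\cong X_{11}\times X_{12},\quad P'X\cong X_{21}\times X_{22},\quad QX\cong X_{11}\times X_{21},\quad Q'X\cong X_{12}\times X_{22}.$$

*Proof.* Translate $X$ so that its support $\Sigma$ contains $e$. If a projection $E$ splits $X$ and commutes with $P$ and $Q$, then by (2) it suffices to treat $EX$ and $E'X$ separately.

*The real case.* In Lemma 4, $N$ is normal and lies in a coset of $\operatorname{ran}C$, while $Y$ lies in a coset of $\ker C$. Since $X$ is full, these two subspaces span $\mathbb R^d$, and so they are complementary. The projection onto $\operatorname{ran}C$ along $\ker C$ therefore splits $X$. By Lemma 2(ii) it commutes with $P$ and $Q$.

On $\ker C$, the projections $P$ and $Q$ commute, and (2) gives the claim. On $\operatorname{ran}C$, the map $C$ is invertible and $CR=R'C$, so all four projections have the same rank. The four components are nondegenerate normal vectors of equal dimension, and hence isomorphic.

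*The other cases.* Now Gaussian laws are constant, so Lemma 4 gives $C(\Sigma)\subseteq H$. From $U^n=U^{n+1}+U^nV$ and $UV=-C^2$ we get
$$U^nx\equiv Ux\pmod H\qquad(x\in\Sigma,\ n\ge1). \tag{7}$$
The powers of $U$ have compact closure. This is trivial for finite $G$. For $K^d$ it follows from (7), because $\Sigma$ contains a basis and $H$ is compact. A compact semigroup contains an idempotent [18], so this closure contains an idempotent $E$. It commutes with $P$, $Q$ and all inner automorphisms. Its image and kernel are thus normal subgroups with trivial intersection, so $E$ is a projection.

By (7), we have $Ex\equiv Ux$ and $E'x\equiv Vx$ modulo $H$ on $\Sigma$. Let $m_H$ be the Haar probability of $H$. Lemma 2(iii) gives
$$\mu=\mu*m_H=U\mu*V\mu*m_H=E\mu*E'\mu*m_H=E\mu*E'\mu .$$
The last step holds because $z(E\mu*E'\mu)=E(z\mu)*E'(z\mu)$ for $z\in H$. So $E$ splits $X$. In the same way, the powers of $V$ yield a projection $F$ that splits $X$ and commutes with $P$, $Q$ and $E$.

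The group $E'F'G$ is trivial. On it, $0$ lies in the closure of the powers of $U$, and also of those of $V$. For finite $G$ this means $U^m=V^m=0$ for some $m$, and then $1=(U+V)^{2m}=0$. For $K^d$, an eigenvalue $a$ of $U$ on this space would satisfy $|a|<1$ and $|1-a|<1$. This contradicts the ultrametric inequality, where a discrete field carries the trivial absolute value.

It remains to treat $EX$ and $E'FX$. Exchanging $Q$ and $Q'$ exchanges $U$ and $V$, so in both cases we may assume that $E=1$. Then $U$ is an automorphism. We have $UH=H$, since the compact set $UH$ contains all $U^nH$. Also $V(\Sigma)\subseteq H$, by (7).

The maps $PQ$ on $PG$ and $QP$ on $QG$ both equal $U$. Hence $Q:PG\to QG$ is an isomorphism, and we show that it carries $P\mu$ to $Q\mu$. Since $\Sigma$ is a product set containing $e$, we have $P'\Sigma\subseteq\Sigma$. So for $x\in\Sigma$,
$$QP'x=C(P'x)\,V(P'x)\in H\cap QG=QH .$$
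The law $QP\mu$ is invariant under $QPH$, which contains $QPQH=QUH=QH$. Therefore
$$Q\mu=QP\mu*QP'\mu=QP\mu .$$
Thus $PX\cong QX$. Symmetrically $P'X\cong Q'X$, and we take $X_{12}$ and $X_{21}$ trivial. $\square$

*Proof of Theorem 2.* Existence follows by repeated splitting, and every ISA is finite.

For $G=K^d$, translate $X$ so that its support contains $0$. An irreducible component is either full or a constant on a line. The full components of an ISA form an ISA of $X$ on the span of its support, and the number of constants is the codimension of that span. So we may assume that $X$ is full.

Let $A_1,\dots,A_m$ and $B_1,\dots,B_n$ be the components of two ISAs. We use induction on $n$, the case $n\le1$ being trivial. Let $A'$ and $B'$ be the complements of $A_1$ and $B_1$, and apply Lemma 5 with $PX=A_1$ and $QX=B_1$. Since $A_1$ and $B_1$ are irreducible, there are two possibilities.

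If $X_{11}$ is nontrivial, then $A_1\cong B_1$ and $A'\cong B'$, and induction applies to $B'$.

Otherwise $B'\cong A_1\times X_{22}$ and $A'\cong B_1\times X_{22}$. Fix an ISA of $X_{22}$. By induction, its components together with $A_1$ match $B_2,\dots,B_n$. So its components together with $B_1$ form an ISA of $A'$ with $n-1$ members. By induction again, these match $A_2,\dots,A_m$. Hence the two lists match. $\square$

Some restriction on $G$ is needed here. Jónsson [15] constructed a torsion-free abelian group of finite rank with two non-isomorphic decompositions into indecomposable groups. Haar measure on its dual is split by every projection, and so has two non-isomorphic ISAs.

## 3 Independent Subspace Extraction

Gutch and Theis [11] also proposed extracting one component at a time. In our setting this reads as follows.

**Definition 3.** *An extraction of $X$ is a projection $Q$ that splits $X$. It is irreducible if $QX$ is irreducible.*

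**Corollary 1.** *Let $X$ be a random variable in a Polish group, without a Gaussian component. Then its extractions form a Boolean algebra with meet $PQ$ and complement $P'$. An extraction is determined by its image, and also by its kernel. If $X$ has an ISA $(P_i)$, then every extraction is the sum of a subfamily, and the irreducible extractions are exactly the $P_i$.*

*Proof.* The first claim follows from Lemma 1 and (2). If $P$ and $Q$ have the same image, then $P=QP=PQ=Q$. For kernels, pass to complements. Given an ISA, we have $QP_i\in\{0,P_i\}$ for every $i$, and we apply $Q$ to $x=\lim_nP_1(x)\cdots P_n(x)$. If $Q$ is irreducible, choose $i$ with $QP_i\ne0$; then $Q=QP_i=P_i$. $\square$

Consider deflation, which extracts an irreducible component and then continues on its complement. If $X$ has a finite ISA and no Gaussian component, deflation finds this ISA whatever choices are made. On the groups of Theorem 2 it always terminates, and different runs give the same components up to order and isomorphism.

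## 4 Conclusion

Uniqueness of ISA requires no linear structure, commutativity, local compactness or Fourier transform. On every Polish group, two independent splittings can fail to commute only if there is a Gaussian component in the sense of Definition 2. The examples of Section 1 show why this notion has to include uniform noise and factors that do not split off. On finite groups and on the spaces of Theorem 2, the sources are determined up to isomorphism for every law.

We have proved existence only when the direct decompositions of $G$ have bounded length, and we have not determined all groups for which Theorem 2 holds. The constants in Lemma 3 come from a compactness argument. Explicit bounds for them would be a first step towards guarantees for finitely many samples.
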